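\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Deterministic Polynomial-Time Geodesically Convex Optimization\\ via Transported Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
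\maketitle

\begin{abstract}
The ellipsoid method minimizes a Lipschitz convex function of $d$ variables to accuracy $\eps$, deterministically, in time polynomial in $d$ and $\log(1/\eps)$. An open problem from COLT 2023 asks for a counterpart for geodesically convex functions. Existing answers cover only locally symmetric manifolds. This paper gives a deterministic polynomial-time algorithm, called RTC, that needs no symmetry. On a ball of radius $r$ it uses $(1+r/\rho)\,\poly(d,\log(1/\eps))$ subgradient queries, geometric operations and arithmetic operations. Here $\rho$ is a length scale that controls $O(\log(d/\eps))$ derivatives of the connection. The result applies to all real-analytic and Gevrey manifolds. On Stiefel manifolds and on the Fisher--Rao manifold of Gaussians, $\rho$ is an absolute constant. The method also works for affine connections that preserve no metric. Its main component rounds a geodesically convex set by adding up cuts transported to one tangent space. The dependence on $\log(1/\eps)$ is polynomial, whereas the literal open problem asks for it to be linear.
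\end{abstract}

\section{Introduction}

Many problems in learning and statistics are convex only along the geodesics of a curved space. Examples are geometric medians of manifold-valued data, robust covariance estimation and operator scaling; see the references in~\cite{CMB23}. In Euclidean space, convexity alone guarantees a deterministic polynomial-time algorithm~\cite{GLS88}. It is a basic question whether geodesic convexity does the same.

The problem considered here is
\begin{equation}\label{eq:prob}
 f^*=\min_{x\in\X}f(x),\qquad \X=\{x\in\M:\dist(x,x_0)\le r\},
\end{equation}
where $\M$ is a complete Riemannian manifold of dimension $d$, the ball $\X$ is geodesically convex (g-convex), and $f$ is g-convex and $M$-Lipschitz. A query at $z\in\X$ returns $f(z)$ and a subgradient, that is, a tangent vector $\xi$ with $f(y)\ge f(z)+\ip{\xi}{\Log_zy}$ for all $y\in\X$. The goal is a point with $f(x)-f^*\le\eps Mr$.

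The Euclidean ellipsoid method alternates two steps:
\begin{enumerate}[(i)]
\item it queries the center of an ellipsoid containing a minimizer and discards a half-space;
\item it encloses the remainder in a smaller ellipsoid.
\end{enumerate}
On a manifold, step (i) discards $\{y:\ip{\xi}{\Log_zy}>0\}$. This set is curved when viewed from another tangent space, and step (ii) breaks down. Criscitiello, Mart\'inez-Rubio and Boumal~\cite{CMB23}, following informal questions in~\cite{AGLOW18,Rus19}, asked for a deterministic replacement. They require $\poly(d,\zeta)\log(1/\eps)$ queries and $\poly(d,\zeta)$ operations per query, where $\zeta\asymp1+r\sqrt K$ and the sectional curvatures lie in $[-K,K]$.

\paragraph{Related works.}
The subgradient method has cheap iterations but needs $O(\zeta/\eps^2)$ of them~\cite{ZS16}. Rusciano's centerpoint method needs few queries, but comes with no efficient way to compute them~\cite{Rus19}. Second-order and interior-point methods reach high accuracy for objectives with additional structure~\cite{AGLOW18,BFGOWW19,HNW23}. Lower bounds in hyperbolic space show that the cost must grow with the radius~\cite{CB23,Cri26}.

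For general objectives, \cite{CMB23} treats constant curvature, where suitable charts make all cuts flat. The closest work is~\cite{ES26}, which meets both requirements of the open problem on locally symmetric manifolds. To our knowledge, no deterministic polynomial-time method has been given outside that class. The class omits, in general, Stiefel manifolds, Gaussian families with unknown mean and covariance, and Lie groups with left-invariant metrics. Table~\ref{tab} compares the guarantees.

Several of our tools have earlier sources. Exchanging points to increase a determinant is the method of Lenstra~\cite{Len83} and of barycentric spanners~\cite{AK08}. Our inner update is a perceptron step of the kind used in~\cite{BFKV98}. Adding gradients after transporting them to one tangent space is the aggregation rule of~\cite{HHJM24}; our transport is the adjoint of the differential of $\Log$. The search for a usable cut is a finite analogue of Ekeland's principle~\cite{Eke74}. The reduction to small balls appears in~\cite{CMB23}.

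\begin{table}[ht]
\centering\small
\caption{Deterministic methods for Lipschitz g-convex objectives.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Manifolds & Queries & Efficient steps\\
\midrule
Subgradient~\cite{ZS16} & Hadamard & $O(\zeta/\eps^2)$ & yes\\
Centerpoint~\cite{Rus19} & Hadamard & $\poly(d,\zeta)\log(1/\eps)$ & not provided\\
Ellipsoid~\cite{CMB23} & constant curvature & $O(\zeta d^2\log^2(1/\eps))$ & yes\\
Ellipsoid search~\cite{ES26} & locally symmetric & $\poly(d,\zeta)\log(1/\eps)$ & yes\\
\textbf{RTC} & Assumption~\ref{as:reg} & $(1+r/\rho)\,\poly(d,\log(1/\eps))$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Challenges.}
There are three difficulties. (i) By Beltrami's theorem, charts that straighten all geodesics exist only in constant curvature. (ii) Linearizing a cut on a ball of radius $\varrho$ causes an error polynomial in $\varrho$, while a sublevel set can be as thin as $\eps$. Making this error negligible forces steps of length polynomial in $\eps$. (iii) The error must therefore be measured against the shape of the sublevel set, which is unknown and must be learned from the same inaccurate cuts.

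\paragraph{Contributions.}
\begin{enumerate}[1.]
\item We give a deterministic polynomial-time procedure that rounds a g-convex set, given a separation oracle and an interior point (Theorem~\ref{th:round}). It resolves (iii) by showing that the unknown rounding ratio $\kappa$ satisfies $\kappa\le\poly\cdot\sqrt\kappa$.
\item We solve~\eqref{eq:prob} in deterministic polynomial time on analytic and Gevrey manifolds (Theorems~\ref{th:main} and~\ref{th:radius}). This settles the polynomial-time form of the question for these classes. Remark~\ref{rem:scope} states how the result differs from the literal form.
\item We obtain the same guarantee for convexity with respect to an affine connection, without a compatible metric or volume (Theorem~\ref{th:affine}).
\end{enumerate}

\paragraph{Notations.}
The Euclidean or Hermitian norm is $|\cdot|$, and multilinear maps carry the induced operator norm. Derivatives are written $\D^j$. The standard basis is $e_1,\dots,e_n$, and $\mathbf 1=\sum_ie_i$. Tangent spaces are identified with $\R^d$ by orthonormal bases. The vector $\Log_xy$ is the initial velocity of a minimizing geodesic from $x$ to $y$, parametrized on $[0,1]$. The constants $\omega,c_0,c_1,c_2$, and those hidden by $O(\cdot)$, are absolute.

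\section{RTC: \texorpdfstring{\underline{R}ounding by \underline{T}ransported \underline{C}uts}{Rounding by Transported Cuts}}\label{sec:alg}

\paragraph{Working in one tangent space.}
Fix a point $x$ and a small length $\varrho$. In the coordinates $\Phi(u)=\Exp_x(\varrho u)$, geodesics and logarithms become
\begin{equation}\label{eq:G}
 G(p,q,t)=\Phi^{-1}\big(\Exp_{\Phi(p)}(t\,\Log_{\Phi(p)}\Phi(q))\big),\qquad \Lambda(p,q)=\partial_tG(p,q,0).
\end{equation}
The rounding procedure uses only the following properties, which are verified in Lemma~\ref{lem:geo}.

\begin{definition}\label{def:G}
Let $G(p,q,t)\in\R^n$ be smooth for $p,q\in\R^n$ with $|p|,|q|\le10$ and $|t|\le2$. Put $\Lambda(p,q)=\partial_tG(p,q,0)$. We call $G$ a \emph{geodesic map of order $L$} if the following hold.
\begin{enumerate}
\item[(G1)] For $|p|,|q|\le2$, we have $G(p,q,0)=p$ and $\Lambda(p,G(p,q,t))=t\Lambda(p,q)$ for $|t|\le1$. Also $G(\beta p,\beta'p,t)=((1-t)\beta+t\beta')p$ for $\beta,\beta',t\in[0,1]$.
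\item[(G2)] There is a holomorphic map $\tilde G$ on $\{|p|,|q|<300,\ |t|<10\}\subset\mathbb C^{2n+1}$, real at real points, with $|\tilde G-(1-t)p-tq|\le1$. On the domain of $G$, the derivatives of $G-\tilde G$ of orders $0$ to $3$ have norm at most $2^{-L}$.
\end{enumerate}
\end{definition}

A set $C$ is \emph{$G$-convex} if $G(p,q,t)\in C$ for all $p,q\in C$ and $t\in[0,1]$. If $0\in C$, then $C$ is star-shaped about $0$ by (G1). A \emph{separation oracle} for $C$ takes $z$ with $|z|\le2$ and decides whether $z\in C$. If not, it supplies a \emph{cut}
\begin{equation}\label{eq:cut}
 \Psi(y)=\ip{g}{\Lambda(z,y)},\qquad g\ne0,\qquad \Psi\le0\text{ on }C.
\end{equation}
We call $\nabla\Psi(0)$ the \emph{transported cut}. For a set containing the ball of radius $\delta$ about $0$, the parameters are
\begin{equation}\label{eq:par}
 L=\lceil c_0\log_2(2n/\delta)\rceil,\quad N=20nL^2,\quad \tau=2^{-L},\quad \theta=N^{-3},\quad \T=\{0,\tfrac1N,\tfrac2N,\dots,1\}.
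\end{equation}

\paragraph{From rounding to descent.}
Take $n=d+1$ and extend~\eqref{eq:G} by linear interpolation in the last coordinate. With $\phi(u)=(f(\Phi(u))-f(x))/(M\varrho)$, consider the piece of the epigraph
\begin{equation}\label{eq:epi}
 C_x=\{(u,h):\ |u|\le\tfrac12,\ \Phi(u)\in\X,\ \phi(u)-2\delta\le h\le\delta\}.
\end{equation}
Suppose that $n$ points of $C_x$ span all of $C_x$ with polynomially bounded coefficients. One of them then attains an inverse polynomial fraction of the largest $|h|$ on $C_x$. Since $h\le\delta$, that point gives descent unless $x$ is already nearly optimal. This is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{RTC}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$, $r$, $M$, $\rho$, and $\eps\in(0,1)$.
\State Put $n=d+1$, $\delta=(\eps/(2n))^{c_2}$, $\varrho=\omega\min\{\rho,r\}$, $Z=r/\varrho$, $\chi=4ZnN^{54}$, $T=\lceil\chi\ln(2/\eps)\rceil$.
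\For{$\nu=0,\dots,T-1$}
\State\label{ln:push} $x\gets\Exp_{x_0}((1-\delta/Z)\Log_{x_0}x_\nu)$.
\State $U\gets\textsc{Round}(C_x)$.
\State Let $x_{\nu+1}$ minimize $f$ among $x$ and the points $\Phi(u)$ with $(u,h)$ a column of $U$.
\EndFor
\State \Return $x_T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Rounding by summing transported cuts.}
Algorithm~\ref{alg:round} keeps an invertible matrix $U$ with columns $u_1,\dots,u_n\in C$. Write
\[
 \|y\|=|U^{-1}y|,\qquad \kappa=\sup_{y\in C}\|y\|\ge1 .
\]
A point $y\in C$ is \emph{long} if $\|y\|>2n$. Whenever a long point is reported, the current computation is abandoned. The column $u_i$ for which $|(U^{-1}y)_i|$ is largest is replaced by $y$, and Algorithm~\ref{alg:round} restarts at Line~\ref{ln:restart}. If no long point appears, the algorithm writes each $\pm e_i$ as a sum of scaled transported cuts plus a small remainder. These sums certify a bound on $\kappa$.

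\begin{algorithm}[ht]
\caption{$\textsc{Round}(C)$}\label{alg:round}
\begin{algorithmic}[1]
\State $U\gets\delta I$.
\State\label{ln:restart} If some $\delta e_j$ is long, report it.
\For{each starting vector $c\in\{\pm e_1,\dots,\pm e_n\}$}
\While{$|c|>1/(2n)$}
\State $v\gets c/|c|+2N^{-9}\mathbf 1$ and $\ell\gets\textsc{Probe}(Uv/|v|)$.
\State $c\gets c-N^{-10}\,U^\top\ell/|U^\top\ell|$.
\EndWhile
\EndFor
\State \Return $U$.
\end{algorithmic}
\end{algorithm}

\paragraph{Finding a cut that survives transport.}
Put $a=-\Psi(0)$ and $H=\sup_C|\Psi|$. Since $\Psi\le0$ along every segment from $0$ to a point of $C$, the transported cut is bounded above on $C$ by roughly $\sqrt{aH}$. This bound is poor when $H$ is much larger than $a$, as happens when a ray grazes the boundary.

Algorithm~\ref{alg:probe} tests for this on a polynomial number of points. If it finds $y\in C$ with $|\Psi(y)|$ large, it prolongs the geodesic from $y$ slightly beyond $z$ and contracts toward the origin. The resulting point is still outside $C$, has smaller norm, and lies in almost the same direction. Such a move can occur only polynomially many times.

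\begin{algorithm}[ht]
\caption{$\textsc{Probe}(w)$, where $\|w\|=1$. Below, $s,t\in\T$ and $1\le i\le n$.}\label{alg:probe}
\begin{algorithmic}[1]
\State\label{p:init} $p\gets\min\{3n,2/|w|\}\,w$. If $p\in C$, report it as long.
\State\label{p:bis} Bisect $[0,p]$ to find $z^-\in C$ and $z\notin C$ on it with $|z-z^-|\le\tau$. Get a cut $\Psi$ at $z$. Put
\Statex \qquad $a=-\Psi(0),\quad b=\|z\|,\quad \sigma=N^{-13}b,\quad H_0=2N^{12}a/b$.
\State\label{p:cone} If some point $(1-\theta)(z+s\sigma u_i)$ is outside $C$, call it $p$ and go to Line~\ref{p:bis}.
\State\label{p:test} Let $y$ maximize $|\Psi|$ among the points $tu_i$ and $t(1-\theta)(z+s\sigma u_i)$. If $|\Psi(y)|\le H_0$, \textbf{return} $\ell=(b/a)\nabla\Psi(0)$.
\State\label{p:deep} Form the points $tG(z^-,y,s)$. If one is long, report it. Otherwise, if one has $|\Psi|>2|\Psi(y)|$, call it $y$ and repeat this line.
\State\label{p:move} $p\gets(1-\theta)\,G(z,y,-\sigma/N^2)$. Go to Line~\ref{p:bis}.
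\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

The statements of this section are proved in Appendix~\ref{app:proofs}.

\subsection{Assumptions}

The first assumption is that of~\cite{CMB23}. The second fixes the model of computation.

\begin{assumption}\label{as:cvx}
Any two points of $\X$ are joined by a unique minimizing geodesic, which lies in $\X$. The function $f:\X\to\R$ is convex along these geodesics and $M$-Lipschitz, and is accessed by value and subgradient queries.
\end{assumption}

\begin{assumption}\label{as:model}
Real arithmetic, square roots and comparisons are exact and have unit cost. So do the \emph{geometric operations}: evaluating $\Exp_xv$, $\Log_xy$, or the differential $\D\Log_x(y)$.
\end{assumption}

\begin{definition}
A connection is \emph{$(k,\rho)$-regular at $x$} if there is a chart onto $\{p\in\R^d:|p|<\rho\}$, centered at $x$ and with isometric differential at $x$, whose Christoffel map $\Gamma(p):\R^d\times\R^d\to\R^d$ satisfies
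\[
 |\D^j\Gamma(p)|\le j!\,\rho^{-j-1}\qquad(|p|<\rho,\ 0\le j\le k).
\]
\end{definition}

\begin{assumption}\label{as:reg}
The connection is $(k,\rho)$-regular at every point of $\X$, where $k=\lceil c_1L\rceil=O(\log(2d/\eps))$ and $L$ is the parameter~\eqref{eq:par} of Algorithm~\ref{alg:main}.
\end{assumption}

Regularity is preserved when $\rho$ decreases. The cases $j=0,1$ bound the curvature by $O(\rho^{-2})$, so $1+r/\rho$ plays the role of $\zeta$. The algorithm needs the number $\rho$ but never uses the charts.

\subsection{Convergence properties}

\begin{theorem}\label{th:round}
Let $0<\delta\le1/8$, and let $G$ be a geodesic map of order $L$, with parameters~\eqref{eq:par}. Let $C$ be $G$-convex with $\{|y|\le\delta\}\subseteq C\subseteq\{|y|\le1\}$. Then Algorithm~\ref{alg:round} returns a matrix $U$ with columns in $C$ such that
\[
 |U^{-1}y|\le N^{54}\qquad\text{for all }y\in C.
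\]
It uses $O(N^{29})$ oracle calls and evaluations of $G$, $\Psi$ and $\nabla\Psi(0)$, and $O(N^{31})$ arithmetic operations.
\end{theorem}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:cvx}--\ref{as:reg}, the deterministic Algorithm~\ref{alg:main} returns $x_T\in\X$ with $f(x_T)-f^*\le\eps Mr$. Its total number of queries, geometric operations and arithmetic operations is
\[
 O\big((1+r/\rho)\,N^{86}\big),\qquad N=O\big(d\log^2(2d/\eps)\big).
\]
\end{theorem}

The rounding argument involves no Riemannian volume or distance. It therefore extends to other notions of geodesic, such as those of the $\alpha$-connections in information geometry.

\begin{theorem}\label{th:affine}
Let $\M$ carry an affine connection for which any two points are joined by exactly one geodesic, and define $\Exp$ and $\Log$ by it. Give each tangent space a Euclidean norm. Let $f:\M\to\R$ be convex along geodesics, with a minimizer $x^*$ and a value and subgradient oracle. Suppose that at each $x$ with $f(x)\le f(x_0)$:
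\begin{enumerate}[(i)]
\item the connection is $(k,\rho)$-regular, with $k$ as in Assumption~\ref{as:reg};
\item $|\Log_xx^*|\le r$, and $|f(y)-f(x)|\le M|\Log_xy|$ whenever $|\Log_xy|\le r$.
\end{enumerate}
Under Assumption~\ref{as:model}, the conclusion of Theorem~\ref{th:main} holds with $\X=\M$ and with Line~\ref{ln:push} of Algorithm~\ref{alg:main} replaced by $x\gets x_\nu$.
\end{theorem}

\begin{remark}\label{rem:scope}
Theorem~\ref{th:main} falls short of the literal question of~\cite{CMB23} in two respects. It bounds derivatives of the connection as well as curvature. Its cost is also polynomial, rather than linear, in $\log(1/\eps)$, so~\cite{ES26} has the better dependence on $\eps$ on locally symmetric manifolds. The exponents here have not been optimized, and no claim about bit complexity is made.
\end{remark}

\subsection{Estimating the regularity radius}

Assumption~\ref{as:reg} lets $\rho$ depend on $\eps$ through $k$. The next theorem bounds this dependence.

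\begin{theorem}\label{th:radius}
Consider a chart of radius $\rho_0$, centered at $x$ and with isometric differential at $x$.
\begin{enumerate}[1.]
\item If the matrix of the metric extends holomorphically to the complex ball of radius $\rho_0$, with norm at most $A$, then the connection is $(k,\rho_0/(48A))$-regular at $x$ for every $k$.
\item If $|\D^j\Gamma|\le(j!)^\gamma\rho_0^{-j-1}$ for all $j$ (the Gevrey condition of order $\gamma\ge1$), then the connection is $(k,\rho_0k^{1-\gamma})$-regular at $x$ for every $k\ge1$.
\end{enumerate}
In particular, on every real-analytic manifold Assumption~\ref{as:reg} holds with $\rho$ independent of $\eps$. On every Gevrey manifold it holds with $1/\rho$ polynomial in $\log(1/\eps)$.
\end{theorem}

\section{Examples}

The following families are in general not locally symmetric. For each, Theorem~\ref{th:radius} gives an absolute constant $\rho$. Thus~\eqref{eq:prob} is solved in time $(1+r)\,\poly(d,\log(1/\eps))$, uniformly over the family. Matrix coordinates carry the Frobenius norm.

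\paragraph{Stiefel manifolds.}
At $X$ with $X^\top X=I$, parametrize the manifold by $Y(V)=(X+V)(I+V^\top V)^{-1/2}$ for tangent $V$. For complex $V$ with $|V|\le1/2$, the binomial series gives $|Y(V)-X|=O(1)$. By Cauchy's estimate, $\D Y$ is within $1/2$ of the inclusion on a ball of absolute radius, so $Y$ is injective there. The embedded metric $\tr(\dot Y^\top\dot Y)$ and the canonical metric $\tr(\dot Y^\top(I-\frac12YY^\top)\dot Y)$ are holomorphic and $O(1)$ on this ball. At $V=0$ both are within a factor $2$ of $|\dot V|^2$, so normalizing the chart costs only a constant.

\paragraph{Gaussian distributions.}
Near $\mathcal N(\mu,\Sigma)$, use the mean $\mu+\Sigma^{1/2}v$ and the covariance $\Sigma^{1/2}(I+\sqrt2V)\Sigma^{1/2}$, with $V$ symmetric. The Fisher--Rao metric is $\dot v^\top W\dot v+\tr(W\dot VW\dot V)$, where $W=(I+\sqrt2V)^{-1}$. One can take $\rho_0=1/3$ and $A=4$.

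\paragraph{Invertible matrices.}
In the chart $V\mapsto X(I+V)$, the left-invariant Frobenius metric is $\tr(\dot V^\top W^\top W\dot V)$, where $W=(I+V)^{-1}$. One can take $\rho_0=1/2$ and $A=4$.

\section{Conclusions}

Deterministic polynomial-time g-convex optimization does not depend on symmetry of the manifold, or on a metric compatible with its geodesics. Control of logarithmically many derivatives of the connection suffices. This control makes geodesics and cuts nearly polynomial of low degree, and Markov's inequality then bounds their derivatives in any of the norms the algorithm constructs. Two questions not answered here are whether the dependence on $\log(1/\eps)$ can be made linear, and whether the exponents can be reduced to a practical size.

\appendix

\section{Preliminaries on normal coordinates}

\begin{lemma}\label{lem:geo}
There are absolute constants $\omega\in(0,1)$ and $c_1\ge4$ with the following property. Let a connection be $(k,\rho)$-regular at $x$, with $k\ge c_1L$ and $L\ge1$. Put $\varrho=\omega\rho$, and define $G$ by~\eqref{eq:G} using the short geodesics of the chart. Then:
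\begin{enumerate}[(a)]
\item $G$ is a geodesic map of order $L$;
\item $t\mapsto|G(p,q,t)|^2$ is convex on $[0,1]$ for $|p|,|q|\le10$;
\item for the Levi-Civita connection of a complete metric and $|p|,|q|\le10$, the short geodesic from $\Phi(p)$ to $\Phi(q)$ is the unique minimizing one.
\end{enumerate}
\end{lemma}

\begin{proof}
All estimates use operator norms, so they do not depend on the dimension.

\emph{A holomorphic approximation.} Take $\rho/4$ as the unit of length. Then $|\D^j\Gamma|\le j!\,4^{-j-1}$ for $j\le k$. Let $\tilde\Gamma$ be the Taylor polynomial of $\Gamma$ at $0$ of degree $k-1$. On the real unit ball, $|\Gamma-\tilde\Gamma|\le4^{-k}$. Complexifying a multilinear map increases its norm by at most $\sqrt2$ per argument. Hence on the complex unit ball,
\[
 |\tilde\Gamma|\le2\sum_{j\ge0}2^{j/2}4^{-j-1}\le1.
\]
By Cauchy's estimates, the first four derivatives of $\tilde\Gamma$ are $O(1)$ for $|p|\le3/4$.

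\emph{The exponential and its inverse.} The following applies to $\Gamma$ with real arguments and to $\tilde\Gamma$ with complex arguments. Solve $\ddot y=-\Gamma(y)(\dot y,\dot y)$ with $y(0)=p$ and $\dot y(0)=v$, where $|p|\le1/2$ and $|v|\le1/8$. Since $|\ddot y|\le|\dot y|^2$, we have $|\dot y|\le\frac87|v|$ and $|y|\le3/4$ on $[0,1]$. Thus $E(p,v)=y(1)$ satisfies
\begin{equation}\label{eq:E}
 |E(p,v)-p-v|\le|v|^2.
\end{equation}
The variational equations and Gronwall's inequality bound the first four derivatives of $E$ by $O(1)$. In particular, $|\partial_vE-I|\le1/2$ for $|v|\le c$, where $c\in(0,1/8)$ is absolute.

If $|q-p|\le c/2$, the map $v\mapsto v-E(p,v)+q$ is a contraction of $\{|v|\le c\}$. So $E(p,v)=q$ has a unique solution $v=F(p,q)$ in that ball. This solution defines the short geodesic. It satisfies $|v|\le2|q-p|$, and therefore
\begin{equation}\label{eq:F}
 |F(p,q)-(q-p)|\le4|q-p|^2.
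\end{equation}
Implicit differentiation bounds the first four derivatives of $F$ by $O(1)$. The maps $\tilde E,\tilde F$ obtained from $\tilde\Gamma$ are holomorphic. At real points, Gronwall's inequality gives $|E-\tilde E|=O(4^{-k})$. Hence $|F-\tilde F|\le2\sup|E-\tilde E|=O(4^{-k})$.

\emph{Proof of (a).} In the chart, $\Phi(u)=E(0,4\omega u)$ and $\Phi^{-1}(p)=F(0,p)/(4\omega)$, and
\[
 G(p,q,t)=\Phi^{-1}\big(E(\Phi(p),\,tF(\Phi(p),\Phi(q)))\big).
\]
Define $\tilde G$ in the same way from $\tilde E$ and $\tilde F$. For $|p|,|q|<300$ and $|t|<10$, all arguments of $E$ and $F$ here are $O(\omega)$. By~\eqref{eq:E} and~\eqref{eq:F}, each application differs from its flat version by $O(\omega^2)$. Thus, for small $\omega$, both $G$ and $\tilde G$ are defined and lie within $O(\omega)\le1$ of $(1-t)p+tq$. Fix such an $\omega$, small enough also for (b) and (c) below.

On the real part of this domain, $G-\tilde G$ is $O(4^{-k})$ and its fourth derivative is $O(1)$. Put $h=4^{-k/4}$. Along any line through a point with $|p|,|q|\le10$ and $|t|\le2$, the cubic Taylor polynomial of $G-\tilde G$ is then $O(h^4)$ on $[-h,h]$. Its coefficient of order $j$ is therefore $O(h^{4-j})$. By polarization, all derivatives of order at most $3$ are $O(h)$. This is at most $2^{-L}$ if $c_1$ is large, which proves (G2). Property (G1) holds because $F(p,E(p,tv))=tv$ and because $\Phi$ maps lines through $0$ to affinely parametrized geodesics.

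\emph{Proof of (b).} The function $S(p)=|F(0,p)|^2$ has $\D S=O(|p|)$ and $\D^2S=2I+O(|p|)$. Along the geodesics in question $|y|=O(\omega)$, so
\[
 (S\circ y)''=\D^2S(\dot y,\dot y)-\D S\,[\Gamma(\dot y,\dot y)]\ge(2-O(\omega))|\dot y|^2\ge0.
\]

\emph{Proof of (c).} Parallel transport along a segment from $0$ in the unit ball changes coordinate norms by a factor at most $e^{1/4}$. So Riemannian and coordinate norms agree there within a factor $2$. A minimizing geodesic between chart points $p,q$ of size $O(\omega)$ thus has initial velocity of coordinate norm at most $4|q-p|\le c$. By uniqueness, this velocity is $F(p,q)$.
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:conv}}\label{app:proofs}

\subsection{Supporting lemmas}

Let $G$ be a geodesic map of order $L\ge2$. Call a real function $h(t,s)$ \emph{$\beta$-polynomial} if there is a polynomial $P$, of degree at most $L$ in each variable, such that $h-P$ and its first and second partial derivatives are bounded by $\beta$ on $[-\frac1{10},\frac{11}{10}]^2$. Functions of one variable are a special case.

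\begin{lemma}\label{lem:poly}
Let $|z|\le2$, $|y|\le1$, $|g|=1$, and $\Psi=\ip{g}{\Lambda(z,\cdot)}$.
\begin{enumerate}[(a)]
\item On the ball of radius $10$, $|\nabla\Psi-g|\le1/2$, and $G(\cdot,y,s)$ is $2$-Lipschitz for $s\in[0,1]$.
\item Let $q(s)=G(z,y,s)$, or let $q(s)=p+sv$ with $|p|\le2$ and $|v|\le1$. Then $\Psi(tq(s))$ and $\ip{e}{q(s)}$, for $|e|=1$, are $B\tau$-polynomial. Here $B\ge1$ is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (G2) and Cauchy's estimates, $|\partial_q\Lambda-I|\le\frac1{2900}+\tau$ and $|\partial_pG-(1-s)I|\le\frac1{290}+\tau$.

(b) Let $h$ be one of these functions, and let $\tilde h$ be obtained by replacing $G$ with $\tilde G$. For complex $|t|,|s|\le8$, we have $|\tilde q(s)|\le27$ and $|t\tilde q(s)|\le216$. So $\tilde h$ is holomorphic and $O(1)$ there, and its Taylor coefficient of $t^is^j$ is $O(8^{-i-j})$. Truncating at degree $L$ in each variable leaves an error $O(\tau)$ for $|t|,|s|\le4$. By Cauchy's estimates, the first two derivatives of this error are $O(\tau)$ for $|t|,|s|\le2$.

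It remains to compare $h$ with $\tilde h$ on the real square. There, $tq(s)$ and $t\tilde q(s)$ have norm at most $5$. By (G2), $\Psi-\tilde\Psi$ and $q-\tilde q$ are $O(\tau)$ together with their first two derivatives. The first three derivatives of $\tilde\Psi$ and $\tilde q$ are $O(1)$. The chain rule shows that $h-\tilde h$ and its first two derivatives are $O(\tau)$.
\end{proof}

We now fix $c_0$ in~\eqref{eq:par} large enough that
\begin{equation}\label{eq:tau}
 B\tau\le\delta/(12n^2).
\end{equation}
Put $J=[-2/N,1+2/N]$. We use Markov's inequality~\cite{BE95}: a real polynomial $P$ of degree at most $L$ satisfies $\max_J|P'|\le(2L^2/|J|)\max_J|P|$. The next lemma combines it with the grid argument of~\cite{EZ64} and Glaeser's argument for functions of one sign~\cite{Gla63}.

\begin{lemma}\label{lem:markov}
Let $h$ be $\beta$-polynomial, and let $|h|\le H$ on $\T^2$, where $H\ge\beta$.
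\begin{enumerate}[(a)]
\item On $J^2$, the first partial derivatives of $h$ are bounded by $NH$ and the second by $N^2H$.
\item If $h=h(t)\le0$ on $[0,1]$ and $h(0)=-a<0$, then $h'(0)\le2N\sqrt{aH}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the approximating polynomial and $m=\max_{J^2}|P|$. On $\T^2$ we have $|P|\le2H$. Every point of $J$ is within $2/N$ of $\T$, so Markov's inequality gives
\[
 m\le2H+2\cdot\frac2N\cdot2L^2m\le2H+\frac m2.
\]
Hence $m\le4H$. The first and second partial derivatives of $h$ are then at most $(8L^2+1)H$ and $(16L^4+1)H$ in absolute value. This proves (a).

For (b), note that $a\le H$, and put $t=\sqrt{a/H}/N\le1$. Taylor's formula gives $0\ge h(t)\ge-a+th'(0)-a/2$.
\end{proof}

For the next three lemmas, assume the hypotheses of Theorem~\ref{th:round} and consider one call of \textsc{Probe}. The columns of $U$ lie in the unit ball, and no $\delta e_j$ is long. Hence
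\begin{equation}\label{eq:norms}
 |v|/n\le\|v\|\le2n^2|v|/\delta\qquad(v\in\R^n).
\end{equation}
Multiplying a cut by a positive number does not affect the algorithm, so we take $|g|=1$. Call $p$ \emph{admissible} if $p\notin C$, $|p|\le2$ and $\|p\|\le3n$. If the point $p$ of Line~\ref{p:init} is in $C$, then $|p|\le1$, so $p=3nw$ and it is indeed long. Otherwise it is admissible.

\begin{lemma}\label{lem:basic}
Suppose Line~\ref{p:bis} of \textsc{Probe} is entered with an admissible point. Then $|z|\le1+\tau$, $\delta/n\le b\le3n$, and $\delta/2\le a\le H_0$. For $y\in C$, $t\in[0,1]$ and $|s|\le1$,
\begin{equation}\label{eq:lin}
 \Psi(tz)=-(1-t)a,\qquad \Psi(G(z,y,s))=s\Psi(y).
\end{equation}
If $y\in C$, $A\ge1$, and $\|G(z^-,y,s)\|\le A$ for all $s\in\T$, then
\begin{equation}\label{eq:speed}
 \|\partial_sG(z,y,s)\|\le2NA\qquad(s\in J).
\end{equation}
\end{lemma}

\begin{proof}
Since $z^-\in C$ and $z\notin C$, we have $\delta<|z|\le1+\tau$. Together with~\eqref{eq:norms} and $z\in[0,p]$, this bounds $b$, and $H_0\ge a$ follows once $a>0$. As $\delta g\in C$, Lemma~\ref{lem:poly}(a) gives $a\ge\Psi(\delta g)-\Psi(0)\ge\delta/2$. The identities~\eqref{eq:lin} follow from (G1), which implies $\Lambda(z,tz)=(t-1)z$.

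By Lemma~\ref{lem:poly}(a), \eqref{eq:tau} and~\eqref{eq:norms}, on $\T$ we have $\|G(z,y,s)\|\le A+4n^2\tau/\delta\le2A$. For a unit vector $e$, the function $\ip{e}{U^{-1}G(z,y,s)}$ is $\beta$-polynomial with $\beta=2n^2B\tau/\delta\le1$. Apply Lemma~\ref{lem:markov}(a) with $H=2A$ and maximize over $e$.
\end{proof}

Since $B\tau\le a$, Lemma~\ref{lem:markov} applies to the functions $\Psi(tq(s))$ of Lemma~\ref{lem:poly} with any grid bound $H\ge a$. Also, all points formed in Lines~\ref{p:test} and~\ref{p:deep} lie in $C$. This follows from the test in Line~\ref{p:cone}, star-shapedness and $G$-convexity.

\begin{lemma}\label{lem:moves}
\textsc{Probe} enters Line~\ref{p:bis} only with admissible points and stops after $O(N^7)$ oracle calls and evaluations. Every point $z$ it produces satisfies $\|z/b-w\|\le N^{-9}$.
\end{lemma}

\begin{proof}
We show by induction that each return to Line~\ref{p:bis} carries a point
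\begin{equation}\label{eq:move}
 p=(1-\theta)(z+v)\notin C\qquad\text{with }\|v\|\le\sigma=N^{-13}b.
\end{equation}
Such a point is admissible, because $|p|\le1+\tau+n\sigma\le2$ and $\|p\|\le(1-\theta/2)b$. For a return from Line~\ref{p:cone}, \eqref{eq:move} is immediate.

Consider Line~\ref{p:move}, and put $\sigma'=\sigma/N^2$, so that $-\sigma'\in J$. No point $G(z^-,y,s)$ with $s\in\T$ is long. Thus~\eqref{eq:speed} with $A=2n$ gives
\[
 \|G(z,y,-\sigma')-z\|\le4nN\sigma'\le\sigma.
\]
To see that $p\notin C$, put $H_1=-\Psi(y)>H_0$ and $h(t,s)=\Psi(tG(z,y,s))$. The stopping rule of Line~\ref{p:deep} and Lemma~\ref{lem:poly}(a) give $|h|\le2H_1+4\tau\le3H_1$ on $\T^2$. Hence $|\partial_t\partial_sh|\le3N^2H_1$ on $J^2$. By~\eqref{eq:lin}, $h(1,s)=-sH_1$ and $h(1-\theta,0)=-\theta a$. Integrating the mixed derivative over $[1-\theta,1]\times[-\sigma',0]$ yields
\[
 \Psi(p)=h(1-\theta,-\sigma')\ge\sigma'H_1-\theta a-3N^2\theta\sigma'H_1\ge\tfrac12\sigma'H_1-\theta a>0.
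\]
The last step uses $\sigma'H_0=2\theta a$. Since $\Psi\le0$ on $C$, this proves~\eqref{eq:move}.

Bisection preserves direction and does not increase the norm. So each return multiplies $b$ by at most $1-\theta/2$. As $\delta/n\le b\le3n$, there are at most $2N^3\ln(3n^2/\delta)\le2LN^3$ returns. Each changes the unit vector $z/b$ by at most $2\|v\|/b\le2N^{-13}$ in the norm $\|\cdot\|$. Initially $z/b=w$, so the total change is at most $4LN^{-10}\le N^{-9}$.

In Line~\ref{p:deep}, $|\Psi(y)|$ starts above $\delta/2$, doubles at each repetition, and never exceeds $2|y-z|\le6$. There are thus at most $L$ repetitions. Bisection takes $O(L)$ calls. Each pass therefore uses $O((n+L)N^2)=O(N^3)$ calls and evaluations, and there are $O(N^4)$ passes.
\end{proof}

The next lemma is the central estimate. It turns the finitely many tests of Line~\ref{p:test} into a bound on all of $C$ that grows only like $\sqrt\kappa$.

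\begin{lemma}\label{lem:output}
If \textsc{Probe} returns $\ell$, then
\[
 \ip{\ell}{z/b}=1,\qquad \ip{\ell}{u_i}\le N^8\quad(1\le i\le n),\qquad \ip{\ell}{y}\le N^{16}\sqrt\kappa\quad(y\in C).
\]
\end{lemma}

\begin{proof}
Differentiating the first identity of~\eqref{eq:lin} at $t=0$ gives $\ip{\nabla\Psi(0)}{z}=a$. This is the first claim.

The function $t\mapsto\Psi(tu_i)$ is nonpositive on $[0,1]$ and bounded by $H_0$ in absolute value on $\T$. Lemma~\ref{lem:markov}(b) gives
\[
 \ip{\ell}{u_i}\le\frac ba\cdot2N\sqrt{aH_0}=N^7\sqrt{8b}\le N^8.
\]

For the third claim, we first bound $\nabla\Psi(z)$. The function $h(t,s)=\Psi(t(1-\theta)(z+s\sigma u_i))$ satisfies $|h|\le H_0$ on $\T^2$. Apply Lemma~\ref{lem:markov}(a) to $\partial_sh$ at $(1/(1-\theta),0)\in J^2$. This gives $\sigma|\ip{\nabla\Psi(z)}{u_i}|\le NH_0$ for each $i$, and therefore
\[
 |\ip{\nabla\Psi(z)}{v}|\le\frac{nNH_0}{\sigma}\|v\|\qquad(v\in\R^n).
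\]
Now let $y\in C$ be arbitrary. The points $G(z^-,y,s)$, $s\in\T$, lie in $C$, so~\eqref{eq:speed} holds with $A=\kappa$. Differentiating the second identity of~\eqref{eq:lin} at $s=0$ gives
\[
 |\Psi(y)|=|\ip{\nabla\Psi(z)}{\partial_sG(z,y,0)}|\le\frac{2nN^2\kappa H_0}{\sigma}\le\frac{2N^{28}\kappa a}{b^2}=:H.
\]
This bound holds on all of $C$, so in particular $H\ge a$. Apply Lemma~\ref{lem:markov}(b) to $t\mapsto\Psi(ty)$:
\[
 \ip{\ell}{y}\le\frac ba\cdot2N\sqrt{aH}=2\sqrt2\,N^{15}\sqrt\kappa\le N^{16}\sqrt\kappa.\qedhere
\]
\end{proof}

The factor $b$ cancels in the last line. For this reason the origin may lie very close to the boundary of $C$.

\subsection{Proof of Theorem~\ref{th:round}}

\begin{proof}
\emph{Exchanges.} A long point $y$ has a coordinate with $|(U^{-1}y)_i|>2$. By Cramer's rule, each exchange more than doubles $|\det U|$. The determinant starts at $\delta^n$ and is at most $1$ in absolute value by Hadamard's inequality. So there are at most $nL$ exchanges.

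\emph{The while loop.} Put $\eta=N^{-9}$ and $\alpha=N^{-10}$. Consider an iteration in which \textsc{Probe} returns $\ell$, and put $\lambda=U^\top\ell$. By Lemmas~\ref{lem:moves} and~\ref{lem:output}, the unit vector $v'=U^{-1}z/b$ satisfies $\ip{\lambda}{v'}=1$ and $|v'-v/|v||\le\eta$. Hence $|\lambda|\ge1$. Since $\frac12\le|v|\le\frac32$, we also get
\[
 \ip{\lambda}{v}\ge\tfrac12-\tfrac32\eta|\lambda|.
\]
Each coordinate $\lambda_i=\ip{\ell}{u_i}$ is at most $N^8$, so
\[
 \ip{\lambda}{\mathbf 1}=\sum_i\big(2\max\{\lambda_i,0\}-|\lambda_i|\big)\le2nN^8-|\lambda|.
\]
Substituting $c/|c|=v-2\eta\mathbf 1$ gives
\[
 \ip{\lambda}{c/|c|}\ge\tfrac12-\frac{4n}{N}+\tfrac12\eta|\lambda|\ge\tfrac12\eta|\lambda|.
\]
As $|c|>1/(2n)$, it follows that $\ip{\lambda/|\lambda|}{c}\ge\eta/(4n)\ge\alpha$. The update therefore decreases $|c|^2$ by at least $\alpha^2$. Each while loop makes at most $N^{20}$ updates, and the algorithm terminates.

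\emph{The rounding ratio.} For the final matrix $U$, all $2n$ loops finish. Thus for each $i$ and each sign,
\[
 \pm e_i=c+\alpha\sum_j\frac{\lambda^{(j)}}{|\lambda^{(j)}|},\qquad |c|\le\frac1{2n},
\]
with at most $N^{20}$ terms. Take the inner product with $U^{-1}y$, where $y\in C$. Lemma~\ref{lem:output} and $|\lambda^{(j)}|\ge1$ give
\[
 |(U^{-1}y)_i|\le\frac{\kappa}{2n}+N^{26}\sqrt\kappa.
\]
Summing over $i$ and taking the supremum over $y$ yields $\kappa\le\kappa/2+nN^{26}\sqrt\kappa$. Since $C$ is bounded, $\kappa$ is finite. Hence $\kappa\le4n^2N^{52}\le N^{54}$.

\emph{Cost.} There are $O(N)$ matrices, $O(N^{21})$ probes per matrix, and $O(N^7)$ calls and evaluations per probe. Each call or evaluation is accompanied by $O(n^2)$ arithmetic operations. Each matrix is inverted once.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Fix an iteration and let $x$ be the point of Line~\ref{ln:push}. Then $\dist(x,x_\nu)\le\delta\varrho$ and $\dist(x,x_0)\le r-\delta\varrho$. Lemma~\ref{lem:geo}, applied with $\min\{\rho,r\}$, gives a geodesic map of order $L$. Appending a linearly interpolated coordinate preserves (G1) and (G2).

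\emph{The set $C_x$ satisfies the hypotheses of Theorem~\ref{th:round}.} It is $G$-convex by Lemma~\ref{lem:geo}(b),(c) and Assumption~\ref{as:cvx}. We have $|\phi(u)|\le|u|$ whenever $\Phi(u)\in\X$, and $\Phi(u)\in\X$ whenever $|u|\le\delta$. So $C_x$ contains the ball of radius $\delta$. For $\delta\le1/8$, its points have $|u|\le1/2$ and $|h|\le3/4$, so it lies in the unit ball.

\emph{The separation oracle.} Let $(u,h)$ be a query and put $y=\Phi(u)$. Since $\Log_y\Phi(u')=\D\Phi(u)[\Lambda(u,u')]$, every function
\[
 \Psi(u',h')=\ip{\xi}{\Log_y\Phi(u')}+\beta(h'-h),\qquad(\xi,\beta)\ne0,
\]
has the form~\eqref{eq:cut}. Its transported cut is $(\varrho\,\D\Log_y(x)^*\xi,\ \beta)$. Test the following cases in order. If none applies, the query is in $C_x$.
\begin{enumerate}[1.]
\item If $h>\delta$, take $(\xi,\beta)=(0,1)$.
\item If $|u|>1/2$, take $\xi=\varrho^{-1}\D\Log_x(y)^*u$ and $\beta=0$. Then $\Psi=\ip{u}{\Lambda(u,u')}$. By Lemma~\ref{lem:geo}(b), $2\Psi\le|u'|^2-|u|^2<0$ on $C_x$.
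\item If $y\notin\X$, take $(\xi,\beta)=(-\Log_yx_0,0)$. This cut is justified below.
\item If $h<\phi(u)-2\delta$, take $\beta=-1$ and let $\xi$ be a subgradient at $y$ divided by $M\varrho$. Then $\Psi\le\phi(u')-\phi(u)-h'+h<0$ on $C_x$.
\end{enumerate}

For case 3, let $\pi$ be the first point of $\X$ on the geodesic $t\mapsto\Exp_y(t\Log_yx_0)$. It is a nearest point of $\X$ to $y$, so $\dist(y,\pi)\le\dist(y,x)\le\varrho/2$. Let $y'=\Phi(u')\in\X$ with $|u'|\le1/2$. The points $y,y',\pi$ are within $2\varrho$ of each other. The geodesic from $\pi$ to $y'$ stays in $\X$, so the first variation formula gives $\ip{\Log_\pi y}{\Log_\pi y'}\le0$. Hence
\[
 S(t)=\tfrac12\dist^2\big(\Exp_\pi(t\Log_\pi y),\,y'\big)
\]
has $S'(0)\ge0$. By Lemma~\ref{lem:geo}(b),(c) applied at $y'$, the function $S$ is convex. Thus $\ip{\Log_y\pi}{\Log_yy'}=S'(1)\ge0$. Since $\Log_y\pi$ is a positive multiple of $\Log_yx_0$, the cut is valid.

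Each oracle call, and each evaluation of $G$, $\Psi$ or $\nabla\Psi(0)$, costs at most one query, $O(1)$ geometric operations and $O(d^2)$ arithmetic operations.

\emph{Descent.} Let $x^*$ be a minimizer. Put $\Delta=(f(x)-f^*)/(M\varrho)$, and define $\Delta_\nu$ in the same way from $x_\nu$. The vector $u^*=\Log_xx^*/(4r)$ has norm at most $1/2$. Convexity gives $\phi(u^*)\le-\Delta/(4Z)$, so $(u^*,-\Delta/(4Z))\in C_x$.

By Theorem~\ref{th:round}, this point is a combination of the columns of $U$ with coefficients at most $N^{54}$ in absolute value. Some column $(u,h)$ therefore has $|h|\ge\Delta/\chi$. If $\Delta/\chi>\delta$, then $h\le-\Delta/\chi$, and so $\phi(u)\le-\Delta/\chi+2\delta$. Otherwise the candidate $x$, for which $\phi=0$, satisfies the same bound. Since $\Delta\le\Delta_\nu+\delta$, in both cases
\[
 \Delta_{\nu+1}\le(1-1/\chi)\Delta_\nu+3\delta.
\]
As $\Delta_0\le Z$, we obtain
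\[
 \Delta_T\le Ze^{-T/\chi}+3\chi\delta\le Z\big(\eps/2+12nN^{54}\delta\big).
\]
Put $X=2n/\eps\ge4$, so that $\delta=X^{-c_2}$. By~\eqref{eq:par}, $24nN^{54}/\eps=O(c_2^{108}X^{163})$. This is at most $X^{c_2}$ for a large absolute $c_2$, which also ensures $\delta\le1/8$. Then $\Delta_T\le Z\eps$, that is, $f(x_T)-f^*\le\eps Mr$.

Finally, $T=O(ZN^{55})$, each iteration costs $O(N^{31})$, and $Z=O(1+r/\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:affine}}

\begin{proof}
Now $x=x_\nu$ is itself a candidate for $x_{\nu+1}$, so all iterates satisfy $f(x_\nu)\le f(x_0)$. Parts (a) and (b) of Lemma~\ref{lem:geo} hold for any connection. Uniqueness of geodesics replaces part (c). Since $\X=\M$, case 3 of the separation oracle does not occur. Hypothesis (ii) gives $|\phi(u)|\le|u|$ for $|u|\le1/2$, as well as $|u^*|\le1/2$ and $\Delta_0\le Z$. These were the only other uses of the metric in the preceding proof, so that proof applies.
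\end{proof}

\subsection{Proof of Theorem~\ref{th:radius}}

\begin{proof}
Item 1. Let $\mathsf g(p)$ be the matrix of the metric. Then $\mathsf g(0)=I$ and $A\ge1$. Put $\rho_1=\rho_0/(4A)$. The Schwarz lemma gives $|\mathsf g-I|\le1/2$ for $|p|\le\rho_1$. For $|p|\le\rho_1/2$ we then have $|\mathsf g^{-1}|\le2$ and $|\D\mathsf g|\le1/\rho_1$. The Christoffel formula gives $|\Gamma|\le\frac32|\mathsf g^{-1}||\D\mathsf g|\le3/\rho_1$ there. For $|p|\le\rho_1/4$ and $j\ge1$, apply Cauchy's estimate with radius $\rho_1/(4j)$ in each of the $j$ directions:
\[
 |\D^j\Gamma(p)|\le\frac3{\rho_1}\Big(\frac{4j}{\rho_1}\Big)^j\le j!\Big(\frac{12}{\rho_1}\Big)^{j+1}.
\]
The last step uses $j^j\le e^jj!$. So $\rho=\rho_1/12$ works.

Item 2. For $j\le k$ we have $(j!)^{\gamma-1}\le k^{(\gamma-1)(j+1)}$, which gives the claim.

For the last statement, cover the compact set $\X$ by finitely many relatively compact subsets of analytic or Gevrey charts. The affine changes that center and normalize these charts at points of $\X$ are uniformly bounded, as are their inverses. The constants in Item 1 or Item 2 can thus be chosen uniformly on $\X$.
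\end{proof}

\end{document}
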